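# Sharp Limits on the Region of Attraction of Uncertain Linear Systems With Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guarantees for model predictive control (MPC) under model mismatch often assume that an oracle with the true model could regulate the initial state. This paper asks how much of the oracle's region is available to any deterministic causal state feedback. The true system lies in a Frobenius-norm ball of radius $\delta$ around a stabilizable estimate with spectral radius $\rho>1$. We show that, in the worst case and as $\delta\to0$, the mismatch costs exactly as much as running open loop for the first $\nu$ steps, where $\nu$ counts the eigenvalues of the estimate in the closed unit disk. In particular, for every $\delta>0$, at most a fraction $\rho^{-\nu}$ of the region can be guaranteed. If $\nu\ge1$, piecewise affine controllers, including finite-horizon MPC with a fixed model, guarantee no positive fraction. If no eigenvalue lies on the unit circle, an MPC scheme that refits its model to the last $\nu$ transitions approaches the optimal fraction. For one unstable eigenvalue, the others strictly stable, and symmetric constraints, we also find the limiting shape of the set from which one controller regulates all systems in the ball. It is described by GMRES residuals. All these losses occur at initial states that grow as $\delta\to0$.

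## I. Introduction

Model predictive control (MPC) is a standard method for regulating systems with limited actuators. For an unstable system, these limits confine every controller to a maximal region of attraction. This region is well understood for known linear systems [1], and MPC with a long enough horizon recovers any compact subset of its interior [2]. In practice, however, the controller has only an estimate of the system.

Liu, Shi, and De Schutter [3] analyze certainty-equivalent MPC when the estimate is accurate in the Frobenius norm. They assume that the initial state lies in the region of the true system, and they leave open how to describe this region when that system is unknown [3, Remark 2], [4]. Further sufficient conditions for stability under mismatch are given in [5], [6]. Other controllers update the model online, using set-membership estimation [7], parameter adaptation [8], or the selection of models consistent with the data [9]. These results concern particular controllers and do not identify the best achievable region.

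The closest lower bound known to us is due to Chen and Hazan [10], who show that controlling an unknown linear system can incur a cost exponential in its dimension. Their uncertainty is large and their inputs are unconstrained. Our lower bounds share with theirs, and with those for Krylov methods [11], the idea of altering the system in directions that the trajectory has not yet explored. Here the uncertainty is arbitrarily small and the constants are exact.

*Contributions*: Let the estimate be stabilizable and exponentially unstable, with $\nu$ eigenvalues in the closed unit disk.

1. We determine the largest guaranteed fraction of the oracle's region in the limit of vanishing mismatch. It is less than one whenever $\nu\ge1$.
2. For $\nu\ge1$, we show that piecewise affine controllers guarantee no positive fraction. For estimates without unit-circle eigenvalues, we give a finite-memory MPC scheme that approaches the optimum and tolerates small disturbances.
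3. For one unstable eigenvalue, the others strictly stable, and symmetric constraints, we give an explicit asymptotic answer to the question left open in [3].

Section II collects preliminaries and Section III states the problems. Section IV presents the results, which Section V evaluates on the example of [3]. Detailed proofs are in the Appendix.

## II. Preliminaries

### A. Notation

The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_{\mathrm F}$, and the spectral radius $\rho(\cdot)$. The gauge of a set $\mathcal K$ that is star-shaped about the origin is $x\mapsto\inf\{c>0\mid x\in c\mathcal K\}$. If $\mathcal K$ is a bounded, convex, symmetric neighborhood of the origin, $\|\cdot\|_{\mathcal K}$ is the matrix norm induced by its gauge. Terms $O(\cdot)$ and $o(1)$ are uniform over the systems in the uncertainty set and over admissible inputs.

### B. System Description & Definitions

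The true system $\theta=(A,B)$ evolves as
$$x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathcal U,\tag{1}$$
where $\mathcal U\subset\mathbb R^m$ is a compact polytope with the origin in its interior. The controller knows an estimate $\hat\theta=(\hat A,\hat B)$ and a radius $\delta$ such that $\theta$ belongs to
$$\Theta_\delta=\{(A,B)\mid \|A-\hat A\|_{\mathrm F}\le\delta,\ \|B-\hat B\|_{\mathrm F}\le\delta\}.$$
The following assumption holds throughout.

**Assumption 1.** The pair $(\hat A,\hat B)$ is stabilizable and $\rho(\hat A)>1$.

The cost of a trajectory is $\sum_{t\ge0}(x(t)^\top Qx(t)+u(t)^\top Ru(t))$ with $Q,R\succ0$. The *region* $\mathcal X(\theta)$ of a pair $\theta$ is the set of states from which some admissible input gives finite cost. It is the maximal choice of $\mathcal X_{\mathrm{ROA}}$ in [3]. It is convex and independent of $Q$ and $R$, and $\alpha\mathcal X(\theta)$ is the region for the input set $\alpha\mathcal U$.

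Let $\nu$ be the number of eigenvalues of $\hat A$ in the closed unit disk, counted with multiplicity. For $A$ near $\hat A$, the spectral projectors that separate this group from the other eigenvalues depend smoothly on $A$. They provide coordinates $s=T_s(A)x\in\mathbb R^\nu$ and $y=T_u(A)x\in\mathbb R^{n-\nu}$, smooth in $A$, in which
$$s(t+1)=A_ss(t)+B_su(t),\qquad y(t+1)=A_uy(t)+B_uu(t).\tag{2}$$
The regions of these two subsystems are $\mathcal S(\theta)$ and $\mathcal C(\theta)$. Hats mark quantities of the estimate.

The set $\hat{\mathcal C}$ is a bounded open convex neighborhood of the origin (Lemma 1). If $x\in\alpha\mathcal X(\theta)$, then $s\in\alpha\mathcal S(\theta)$ and $y\in\alpha\mathcal C(\theta)$. If $\rho(A_s)<1$, then $\mathcal X(\theta)=\{x\mid y\in\mathcal C(\theta)\}$.

## III. Problem Formulation

A *controller* $\pi$ is a sequence of arbitrary maps $\pi_t:(\mathbb R^n)^{t+1}\to\mathcal U$, applied as $u(t)=\pi_t(x(0),\dots,x(t))$. It may depend on $\hat\theta$ and $\delta$, and it may probe and identify the system. Let $\mathcal D_\pi(\theta)$ be the set of initial states from which it gives finite cost on $\theta$.

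**Definition 1 (Guaranteed fraction).** A controller *guarantees* $\alpha\in(0,1]$ if $\alpha\mathcal X(\theta)\subseteq\mathcal D_\pi(\theta)$ for all $\theta\in\Theta_\delta$. The supremum of the fractions guaranteed by some controller is $\alpha^\star(\delta)$, with $\sup\emptyset=0$.

Thus $1/\alpha^\star(\delta)$ is the factor by which the actuators must be enlarged to match the oracle. Clearly $\alpha^\star(0)=1$.

The condition $x\in\alpha\mathcal X(\theta)$ involves the unknown system. We therefore also consider two sets that depend only on known data:
$$\mathcal X^{\mathrm{or}}_\delta=\bigcap_{\theta\in\Theta_\delta}\mathcal X(\theta),\qquad \mathcal X^{\mathrm c}_\delta=\bigcup_\pi\bigcap_{\theta\in\Theta_\delta}\mathcal D_\pi(\theta).$$
Success can be certified on the first set for the oracle, and on the second for a causal controller. Since $\pi$ observes $x(0)$, one controller serves all of $\mathcal X^{\mathrm c}_\delta$. Put
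$$\beta^\star(\delta)=\sup\{\beta\in[0,1]\mid\beta\mathcal X^{\mathrm{or}}_\delta\subseteq\mathcal X^{\mathrm c}_\delta\}.$$

Our goals are (i) to find the limit of $\alpha^\star(\delta)$ and controllers that approach it, and (ii) to describe $\mathcal X^{\mathrm c}_\delta$ and $\beta^\star(\delta)$.

**Remark 1 (Size of the initial state).** Robustness results such as [3], [5] fix a bounded set of initial states and then take the mismatch small. Here $\delta$ is fixed first, and the state may be large in the stable directions. The two kinds of result are therefore compatible.

## IV. Theoretical Analysis

Section IV-A determines the optimal fraction, Section IV-B treats MPC, and Section IV-C describes the certified region.

### A. Evaluation of the Guaranteed Fraction

Suppose that the first $\nu$ inputs had to be chosen in advance. Their effect on the unstable coordinate would be a point of
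$$\mathcal R=\Big\{\sum_{k=0}^{\nu-1}\hat A_u^{\nu-1-k}\hat B_uu_k\ \Big|\ u_k\in\mathcal U\Big\}.$$
The fraction of $\hat{\mathcal C}$ that survives such a start-up is
$$\alpha_0=\sup\{\alpha>0\mid \alpha\hat A_u^\nu\hat{\mathcal C}+z\subseteq\hat{\mathcal C}\text{ for some }z\in\mathcal R\}.\tag{3}$$
We first show that feedback cannot improve on this.

**Proposition 1.** Let $\nu\ge1$. For every $\delta>0$ and every controller $\pi$, there are $x\in\mathbb R^n$ and $z\in\mathcal R$ with the following property. For each $y\in\hat{\mathcal C}$, some $\theta\in\Theta_\delta$ satisfies:

- (a) $x\in\alpha\mathcal X(\theta)$ for every $\alpha>0$ with $y\in\alpha\hat{\mathcal C}$;
- (b) $x\in\mathcal D_\pi(\theta)$ only if $\hat A_u^\nu y+z\in\hat{\mathcal C}$.

The proof in Appendix B tilts the stable subspace slightly. When the stable component is large, such a tilt hides any prescribed unstable component for $\nu$ samples. The next result shows that it cannot be hidden for longer.

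**Proposition 2.** Let $\alpha\in(0,1)$. For all sufficiently small $\delta$, there is a causal rule for the inputs at times $t\ge\nu$ with the following property. For every $\theta\in\Theta_\delta$ and all admissible earlier inputs, the cost is finite whenever $s(\nu)\in\alpha\mathcal S(\theta)$ and $y(\nu)\in\alpha\hat{\mathcal C}$.

The rule has three steps, detailed in Appendix C.

**Step 1):** Estimate $y(\nu)$ using any model in $\Theta_\delta$ that fits the first $\nu$ transitions, and steer the estimate to zero. The estimation error is $O(\delta)$, however large the state and however ill-conditioned the data.

**Step 2):** While $y$ is small, identify the system with small pulses.

**Step 3):** Apply an input that regulates the identified system.

Together, the propositions give the main result.

**Theorem 1.** We have
$$\alpha^\star(\delta)\le\alpha_0\quad\text{for every }\delta>0,\qquad \lim_{\delta\downarrow0}\alpha^\star(\delta)=\alpha_0,$$
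and $0<\alpha_0\le\rho(\hat A)^{-\nu}$. If $\mathcal U=-\mathcal U$, then $\alpha_0=1/\|\hat A_u^\nu\|_{\hat{\mathcal C}}$, which equals $\rho(\hat A)^{-(n-1)}$ when $\nu=n-1$.

*Proof:* Taking $z=0$ in (3) shows that $\alpha_0>0$. The inclusion in (3) implies
$$\alpha\hat A_u^\nu(\hat{\mathcal C}-\hat{\mathcal C})\subseteq\hat{\mathcal C}-\hat{\mathcal C},$$
so $\alpha\rho(\hat A)^\nu\le1$. If $\mathcal U=-\mathcal U$, then $\hat{\mathcal C}-\hat{\mathcal C}=2\hat{\mathcal C}$. In that case $z=0$ works whenever any $z$ does, which gives the norm formula.

If $\nu\ge1$ and $\pi$ guarantees $\alpha$, Proposition 1 gives the inclusion in (3), so $\alpha\le\alpha_0$. For $\nu=0$ the bound is trivial because $\alpha_0=1$.

Conversely, let $0<\alpha<\alpha_0$. Choose $\alpha_1>\alpha$ and $z$ satisfying the inclusion in (3). Put $\tau=\alpha/\alpha_1\in[\alpha,1)$ and fix $\tau'\in(\tau,1)$. For the first $\nu$ steps, apply inputs that generate $\tau z\in\mathcal R$. Since $\alpha\hat A_u^\nu\hat{\mathcal C}+\tau z\subseteq\tau\hat{\mathcal C}$, Lemmas 1(c) and 2(a) show that, for small $\delta$,
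$$x(0)\in\alpha\mathcal X(\theta)\ \Longrightarrow\ y(\nu)\in\tau'\hat{\mathcal C},\quad s(\nu)\in\tau'\mathcal S(\theta).\tag{4}$$
Continuing with the rule of Proposition 2 guarantees $\alpha$. □

Hence $\alpha^\star$ is discontinuous at $\delta=0$ whenever $\nu\ge1$. Every stable mode counts toward $\nu$, even one that is fast and decoupled in the estimate.

### B. Closed-Loop Analysis of MPC

Call a controller *piecewise affine* if each $\pi_t$ is affine on every connected component of the complement of finitely many hyperplanes, which may depend on $t$. By [13], this includes the MPC controller of [3] for all weights and all finite horizons.

**Theorem 2.** If $\nu\ge1$ and $\delta>0$, no piecewise affine controller guarantees a positive fraction.

The stability conditions of [3] depend on a bound for the value function at the initial state. Under Assumption 1 with $\nu\ge1$, Theorem 2 shows that some such dependence is unavoidable.

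The rule in Proposition 2 relies on exact identification. Without unit-circle eigenvalues, the following *moving-window MPC* suffices. Fix $\alpha\in(0,\alpha_0)$ and a tolerance $\varepsilon\ge0$. Let $\mu$ be the MPC law of $(\hat A_u,\hat B_u)$ with input set $\mathcal U$, stage cost $\|y\|^2+\|u\|^2$, Riccati terminal cost, and horizon $N$.

- For $t<\nu$, apply the start-up inputs from the proof of Theorem 1. They are taken to be zero if $\mathcal U=-\mathcal U$.
- For $t\ge\nu$, solve the convex feasibility problem of finding $(A_t,B_t)\in\Theta_\delta$ with
$$\|x(k+1)-A_tx(k)-B_tu(k)\|\le\varepsilon,\qquad t-\nu\le k<t,$$
and apply $u(t)=\mu(T_u(A_t)x(t))$.

**Theorem 3.** Suppose that $\hat A$ has no eigenvalue on the unit circle, and let $\alpha\in(0,\alpha_0)$. There are $N$, $c>0$, and $\gamma\in(0,1)$ such that the following holds for all sufficiently small $\delta$ and $\varepsilon$. Let $\theta\in\Theta_\delta$ and $x(0)\in\alpha\mathcal X(\theta)$, and let (1) be subject to additive disturbances of norm at most $\varepsilon$. Then moving-window MPC gives
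$$\|x(t)\|+\|u(t)\|\le c\gamma^t\Big(\|x(0)\|+\sum_{k<\nu}\|u(k)\|\Big)+c\varepsilon .$$
In particular, with $\varepsilon=0$ it guarantees $\alpha$.

The admissible mismatch and disturbance do not depend on $\|x(0)\|$. For one input and one unstable mode, the optimal fraction is also known at positive $\delta$.

**Corollary 1.** Let $\mathcal U=[-1,1]$, and let $n-1$ eigenvalues of $\hat A$ lie in the open unit disk. For all sufficiently small $\delta>0$,
$$\alpha^\star(\delta)=\Big(\max_{\|A-\hat A\|_{\mathrm F}\le\delta}\rho(A)\Big)^{-(n-1)},$$
and one controller satisfies $\mathcal D_\pi(\theta)=\rho(A)^{-(n-1)}\mathcal X(\theta)$ for all $\theta\in\Theta_\delta$.

These three results are proved in Appendix D.

### C. Characterization of the Certified Region

**Assumption 2.** We have $n\ge2$ and $\mathcal U=-\mathcal U$, and $n-1$ eigenvalues of $\hat A$ lie in the open unit disk.

Let $\lambda$ be the unstable eigenvalue and $w$ a unit left eigenvector, and take $T_u(\hat A)=w^\top$. Then
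$$\hat{\mathcal C}=(-a,a),\qquad a=\frac{\max_{u\in\mathcal U}w^\top\hat Bu}{|\lambda|-1}.$$
Let $S$ be the restriction of $\hat A$ to its stable subspace $w^\perp$. Write states as
$$x=\hat y\,w+\xi/\delta,\qquad \hat y\in\mathbb R,\quad\xi\in w^\perp .$$
With $r=(\lambda I-S)^{-1}\xi$, define
$$\varrho_t(\xi)=\operatorname{dist}\big(r,\operatorname{span}\{\xi,S\xi,\dots,S^{t-1}\xi\}\big)=\min_{\deg p\le t,\ p(\lambda)=1}\|p(S)r\|.\tag{5}$$
The two expressions agree on writing $p(\zeta)=1-(\lambda-\zeta)q(\zeta)$. Thus $\varrho_0=\|r\|$, and $\varrho_t$ is the residual after $t$ steps of GMRES [14] for the matrix $\lambda I-S$ and right-hand side $r$. Let $\psi_t=\max_{\xi\ne0}\varrho_t(\xi)/\varrho_0(\xi)$ be the worst-case relative residual.

**Theorem 4.** Under Assumption 2, as $\delta\downarrow0$, the gauges of $\mathcal X^{\mathrm{or}}_\delta$ and $\mathcal X^{\mathrm c}_\delta$ in the coordinates $(\hat y,\xi)$ converge uniformly on bounded sets to
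$$g^{\mathrm{or}}=\frac{|\hat y|+\varrho_0(\xi)}{a},\qquad g^{\mathrm c}=\max\Big\{g^{\mathrm{or}},\ \max_{0\le t\le n-2}\frac{|\lambda|^{t+1}\varrho_t(\xi)}{a}\Big\}.$$
Consequently,
$$\lim_{\delta\downarrow0}\beta^\star(\delta)=\beta_0:=\Big(\max_{0\le t\le n-2}|\lambda|^{t+1}\psi_t\Big)^{-1}.$$

Informally, $\varrho_t$ is the uncertainty about the initial unstable coordinate when $u(t)$ is chosen. The later inputs can correct at most $a|\lambda|^{-t-1}$ of it. Appendix E shows that these are the only additional obstructions.

**Corollary 2.** Under Assumption 2, $|\lambda|^{-(n-1)}\le\beta_0\le|\lambda|^{-1}$. The upper bound is attained if $\|S\|\le1$. For every spectrum allowed by the assumptions, some estimate with that spectrum attains the lower bound.

*Proof:* The bounds follow from $\psi_t\le\psi_0=1$. If $\|S\|\le1$, the polynomial $(\zeta/\lambda)^t$ gives $\psi_t\le|\lambda|^{-t}$.

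For the last claim we use the classical example of GMRES stagnation (cf. [15]). Take $\hat A=\operatorname{diag}(\lambda,S)$, where $\lambda I-S$ is the companion matrix with the required eigenvalues that maps $e_i$ to $e_{i+1}$ for $i<n-1$. For $r=e_1$ and $t=n-2$, the span in (5) is $\operatorname{span}\{e_2,\dots,e_{n-1}\}$. Hence $\psi_{n-2}=1$. □

## V. Numerical Example

We evaluate the formulas with the system of [3] as the estimate:
$$\hat A=\begin{bmatrix}1&0.7\\0.12&0.4\end{bmatrix},\qquad \hat B=\begin{bmatrix}1\\1.2\end{bmatrix},\qquad |u|\le0.1 .$$
To the digits shown, the eigenvalues are $1.1171$ and $0.2829$, with $w=(0.716,\,0.699)^\top$ and $a=1.327$.

Theorem 1 gives $\alpha_0=0.895$. However small the positive error radius, matching the oracle requires about $11.7\%$ more input authority. By Theorem 2, no finite enlargement suffices for finite-horizon MPC with the fixed model.

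By Theorem 4, the rescaled oracle set tends to the diamond $|\hat y|+1.199\|\xi\|<1.327$. Causality cuts off its two tips through the condition $\|\xi\|<0.991$. Along the stable line, the oracle can thus be certified up to $\|x\|\approx1.107/\delta$, and the best causal controller up to $\|x\|\approx0.991/\delta$.

Now append twenty unactuated states with diagonal stable dynamics, and take the ball around the enlarged matrices. Then $\beta_0$ remains $0.895$, whereas $\alpha_0$ falls to $1.1171^{-21}\approx0.098$.

## VI. Conclusions

For stabilizable, exponentially unstable estimates, vanishing unstructured mismatch reduces the guaranteed fraction of the region of attraction exactly as an open-loop start-up of $\nu$ steps does. Without unit-circle eigenvalues, moving-window MPC approaches this limit. The certified region was determined only under Assumption 2. Its shape for several unstable modes, and the effect of structured uncertainty, remain open.

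## Appendix

### A. Technical Lemmas

The first lemma collects standard facts (cf. [1]).

**Lemma 1.**

- (a) The region of a stabilizable pair is open. Each of its compact subsets lies in the regions of all sufficiently close pairs.
- (b) $\hat{\mathcal S}=\mathbb R^\nu$.
- (c) For small $\delta$, the set $\mathcal C(\theta)$ is bounded, and its Hausdorff distance from $\hat{\mathcal C}$ is $o(1)$ as $\delta\to0$.
- (d) The points of a compact subset of $\hat{\mathcal C}$ can be steered to zero by $(\hat A_u,\hat B_u)$ in a common finite time.

*Proof:* (a) A stabilizing gain is admissible and contractive on a small ellipsoid, for all nearby pairs. From any point of the region, a finite input sequence reaches the interior of this ellipsoid. The same sequence works for nearby points and pairs. Compactness gives the claim.

(b) A stabilizable pair with spectrum in the closed unit disk can be steered asymptotically to zero from every state with arbitrarily small inputs [16]. Switch to the linear gain on reaching the ellipsoid.

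(c) A bounded trajectory satisfies $y(0)=-\sum_{k\ge0}A_u^{-k-1}B_uu(k)$. Conversely, every truncation of such a sum can be steered to zero. The closure of $\mathcal C(\theta)$ is therefore the set of these sums, which converge uniformly near $\hat\theta$.

(d) The pair $(\hat A_u,\hat B_u)$ is controllable, so every point of $\hat{\mathcal C}$ can be steered to zero in finite time. A compact subset of the open convex set $\hat{\mathcal C}$ lies in the convex hull of finitely many points of $\hat{\mathcal C}$. Take convex combinations of their inputs. □

The second lemma handles eigenvalues on the unit circle, which may be slightly unstable in the true system.

**Lemma 2.** Fix $0<\alpha<\alpha'<1$ and $H\in\mathbb N$. There is $\eta>0$ such that, for all small $\delta$ and all $\theta\in\Theta_\delta$:

- (a) if $s(0)\in\alpha\mathcal S(\theta)$, then $s(t)\in\alpha'\mathcal S(\theta)$ for $t\le H$ under all admissible inputs;
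- (b) if $s\in\alpha\mathcal S(\theta)$ and $\|y\|\le\eta$, then $x\in\mathcal X(\theta)$.

*Proof:* (a) Some trajectory from $s(0)$ with inputs in $\alpha\mathcal U$ stays in $\alpha\mathcal S(\theta)$. Up to time $H$, any admissible trajectory differs from it by $O(1)$, independently of $s(0)$. By Lemma 1(a) and (b), this difference lies in $(\alpha'-\alpha)\mathcal S(\theta)$ for small $\delta$. Convexity gives the claim.

(b) Identify $x$ with $(s,y)$. By Lemma 1(a), choose $\eta$ so that $(0,y)\in(1-\alpha')\mathcal X(\theta)$ whenever $\|y\|\le2\eta$. Choose $K$ with
$$\sum_{k\ge K}\max_{u\in\mathcal U}\|A_u^{-k-1}B_uu\|\le\eta$$
uniformly near $\hat\theta$. By (a) with horizon $K$, some input with values in $\alpha'\mathcal U$ vanishes before time $K$ and regulates $s$ with finite cost.

Put $y'=-\sum_kA_u^{-k-1}B_uu(k)$, so that $\|y'\|\le\eta$. The trajectory from $y'$ is $-\sum_{k\ge t}A_u^{t-k-1}B_uu(k)$, which is square summable. Thus $(s,y')\in\alpha'\mathcal X(\theta)$. Adding $(0,y-y')$ proves (b). □

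The third lemma is the key estimate. As in parity-space methods [12], a polynomial filter removes the unknown initial condition. Here the filter depends on the true system and appears only in the proof.

**Lemma 3.** There is $c>0$ such that the following holds for small $\delta$. Suppose that $x(0),\dots,x(\nu)$ and $u(0),\dots,u(\nu-1)$ satisfy (1) for both $\theta,\theta'\in\Theta_\delta$, with residuals of norm at most $\varepsilon$. With $y(k)=T_u(A)x(k)$,
$$\|T_u(A')x(\nu)-y(\nu)\|\le c\delta\Big(\|y(\nu)\|+\sum_{k<\nu}\|u(k)\|\Big)+c\varepsilon .$$

*Proof:* Put $M=\|y(\nu)\|+\sum_{k<\nu}\|u(k)\|+\varepsilon$. All constants below are independent of the data. Running the second equation of (2) backward gives $y(k)=O(M)$ for $k\le\nu$.

Let $\chi(\zeta)=\sum_{k=0}^\nu\chi_k\zeta^k$ be the characteristic polynomial of $A_s$. By the Cayley–Hamilton theorem,
$$\sum_k\chi_ks(k)=\chi(A_s)s(0)+O(M)=O(M).$$
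Hence $\sum_k\chi_kx(k)=O(M)$. The errors $e(k)=(T_u(A')-T_u(A))x(k)$ therefore satisfy $\sum_k\chi_ke(k)=O(\delta M)$.

Subtracting the unstable equations of the two systems gives
$$e(k+1)=A_u'e(k)+(A_u'-A_u)y(k)+(B_u'-B_u)u(k)+O(\varepsilon)=A_u'e(k)+O(\delta M+\varepsilon).$$
It follows that $\chi(A_u')e(0)=O(\delta M+\varepsilon)$. Since $\hat A_s$ and $\hat A_u$ have disjoint spectra, $\chi(A_u')$ has a uniformly bounded inverse. Thus $e(0)$, and then $e(\nu)$, is $O(\delta M+\varepsilon)$. □

### B. More on Proposition 1

Work in the fixed coordinates $(s,z)=(T_s(\hat A)x,T_u(\hat A)x)$. Scale $\hat A_s$ down slightly and perturb it to obtain a matrix $A_0$ with distinct nonzero eigenvalues and $\rho(A_0)<1$. We choose it so close to $\hat A_s$ that the system
$$\theta_0:\qquad s^+=A_0s+\hat B_su,\qquad z^+=\hat A_uz+\hat B_uu\tag{6}$$
lies in the interior of $\Theta_\delta$. Let $\xi$ be a cyclic vector of $A_0$.

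Run $\pi$ on $\theta_0$ from $x=(L\xi,0)$, and denote the states and inputs by $(s_k,z_k)$ and $u_k$. Since the inputs are bounded, $s_k=LA_0^k\xi+O(1)$. Hence $\Sigma=[s_0,\dots,s_{\nu-1}]$ is invertible for large $L$, with $\Sigma^{-1}=O(1/L)$.

For $y\in\hat{\mathcal C}$, put
$$G=[\,y,\ \hat A_uy,\ \dots,\ \hat A_u^{\nu-1}y\,]\,\Sigma^{-1}.$$
Let $\theta$ be the system that has the equations (6) in the coordinates $(s,z+Gs)$. Since $\hat{\mathcal C}$ is bounded, $G=O(1/L)$ uniformly in $y$. Fix $L$ so large that all these systems lie in $\Theta_\delta$.

For $k<\nu$ we have $(s_k,z_k+Gs_k)=(s_k,z_k+\hat A_u^ky)$, and this sequence solves (6) with the inputs $u_k$. Thus $(s_k,z_k)$, $k<\nu$, is also a trajectory of $\theta$. By induction, $\pi$ applies the same inputs $u_0,\dots,u_{\nu-1}$ to $\theta$ as to $\theta_0$.

The region of $\theta$ is $\{z+Gs\in\hat{\mathcal C}\}$. The coordinate $z+Gs$ equals $y$ at time $0$ and $\hat A_u^\nu y+z_\nu$ at time $\nu$. Since $z_\nu\in\mathcal R$ does not depend on $y$, both claims follow. □

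### C. More on Proposition 2

Fix $\alpha'\in(\alpha,1)$. By Lemma 1(d), every point of $\alpha'\hat{\mathcal C}$ can be steered to zero in some common time $H_1$. The rule applies zero whenever one of the following steps is impossible.

**Step 1):** At time $\nu$, choose $\theta'\in\Theta_\delta$ that fits the data exactly. By Lemma 3, $\tilde y=T_u(A')x(\nu)$ equals $y(\nu)+O(\delta)$, so it lies in $\alpha'\hat{\mathcal C}$. Apply $H_1$ inputs that steer $\tilde y$ to zero under $(\hat A_u,\hat B_u)$. Then $y(\nu+H_1)=O(\delta)$.

**Step 2):** Apply $n$ zero inputs. Then, for $i=1,\dots,m$, apply $\delta e_i$ followed by $n$ zero inputs, where $e_i$ is the $i$th unit vector. These inputs are admissible for small $\delta$, and their number is fixed. At the end we still have $y=O(\delta)$, and $s\in\alpha'\mathcal S(\theta)$ by Lemma 2(a). By Lemma 2(b), with $\alpha'$ in place of $\alpha$, the state lies in $\mathcal X(\theta)$.

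**Step 3):** Choose any $\theta''\in\Theta_\delta$ that fits the data of Step 2. A block of $n$ zero inputs starting at a state $v$ shows that $A''=A$ on $\operatorname{span}\{v,\dots,A^{n-1}v\}$. This subspace is $A$-invariant and contains the last state of the block. The next pulse therefore gives $B''e_i=Be_i$.

The sum of the $m+1$ subspaces is invariant and contains both the current state and the range of $B$. Hence $\theta''$ and $\theta$ respond identically to all future inputs. An input with finite cost for $\theta''$ thus exists, and it has finite cost for $\theta$. Apply it. □

### D. More on Theorems 2 and 3

*Proof of Theorem 2:* Fix $\alpha\in(0,1]$ and $y\in\alpha\hat{\mathcal C}\setminus\{0\}$. Choose $H$ with $\|\hat A_u^Hy\|>\operatorname{diam}\hat{\mathcal C}$.

In (6), replace $A_0$ by $\sigma A_0$, and let $\theta$ be the system with these equations and with state $x=\Gamma(s,z)$. Let $\Gamma_0$ be the coordinate matrix used in Appendix B. For $(\sigma,\Gamma)$ near $(1,\Gamma_0)$, we have $\theta\in\Theta_\delta$ and $\rho(\sigma A_0)<1$.

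Put $v_k=\sigma^k\Gamma(A_0^k\xi,0)$. Let $(h_0,\dots,h_t)$ be the normal of a hyperplane of $\pi_t$, with $t<H$. Since $A_0^k\xi\ne0$, the sum $\sum_kh_k^\top v_k$ is a nonzero polynomial in $(\sigma,\Gamma)$. Choose $(\sigma,\Gamma)$ so that none of these finitely many polynomials vanishes.

For each $t<H$ and all large $L$, the point $L(v_0,\dots,v_t)$ then lies in one fixed component of the complement of the hyperplanes, at a distance from them that tends to infinity. This component contains arbitrarily large balls. Since $\pi_t$ is affine and bounded there, it is constant there.

The initial states $\Gamma(L\xi,0)$ and $\Gamma(L\xi,y)$ lie in $\alpha\mathcal X(\theta)$, and both produce $x(k)=Lv_k+O(1)$ for $k<H$. For large $L$, they receive the same first $H$ inputs. Their $z$-coordinates at time $H$ differ by $\hat A_u^Hy$, so one lies outside $\hat{\mathcal C}$. That trajectory has infinite cost. □

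*Proof of Theorem 3:* Let $V$ be the infinite-horizon value function of $(\hat A_u,\hat B_u)$ with input set $\mathcal U$ and stage cost $\|y\|^2+\|u\|^2$. It is continuous on $\hat{\mathcal C}$ and quadratic near zero, and its sublevel sets are compact and convex. On each sublevel set, MPC with the Riccati terminal cost and a long enough horizon reproduces $V$ and its optimal law [17]. This law is continuous and piecewise affine, and $V$ is piecewise quadratic [13].

Put $v=\sqrt V$. With $\tau'$ from (4), choose $\ell$ such that $\tau'\hat{\mathcal C}\subseteq\{v\le\ell\}$, and choose $N$ for the set $\{v\le2\ell\}$. On this set, $v$ and $\mu$ are Lipschitz, $\mu(0)=0$, and $v(y)\ge\|y\|$. The Bellman equation then gives $\gamma_0<1$ such that
$$v(\hat A_uy+\hat B_u\mu(y))\le\gamma_0v(y).$$

For small $\delta$ and $\varepsilon$, the conclusion $y(\nu)\in\tau'\hat{\mathcal C}$ of (4) survives the disturbances. The feasibility problem is always solvable, by the true system. Write $v_t=v(y(t))$ and $M_t=\sum_{k=1}^\nu\|u(t-k)\|$.

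Suppose that $t\ge\nu$ and $v_t\le\ell$. By Lemma 3, the estimate $T_u(A_t)x(t)$ is within $O(\delta+\varepsilon)$ of $y(t)$, so it lies in $\{v\le2\ell\}$. Then $y(t+1)$ is within $O(\delta+\varepsilon)$ of the nominal successor of $y(t)$ and lies in that set too. Lemma 3 and the Lipschitz bounds now give a constant $c_1$ with
$$v_{t+1}\le\gamma_0v_t+c_1\delta(v_t+M_t)+c_1\varepsilon,\qquad \|u(t)\|\le c_1v_t+c_1\delta M_t+c_1\varepsilon.\tag{7}$$
Since $M_t$ is bounded, the first inequality gives $v_{t+1}\le\ell$ for small $\delta$ and $\varepsilon$. Thus (7) holds for all $t\ge\nu$.

By (7), the vector $(v_t,\|u(t-1)\|,\dots,\|u(t-\nu)\|)$ is dominated by a nonnegative linear recursion with input $O(\varepsilon)$. At $\delta=0$, its matrix is triangular with eigenvalues in $\{\gamma_0,0\}$. It is therefore uniformly exponentially stable for small $\delta$, which proves the bound for $y$ and $u$. Since $\rho(\hat A_s)<1$, the first equation of (2) is also uniformly exponentially stable. This gives the bound for $s$, after increasing $\gamma<1$ if necessary. □

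*Proof of Corollary 1:* Apply Theorem 1 to small balls centered at interior points of $\Theta_\delta$. This gives $\alpha^\star(\delta)\le\rho(A)^{-(n-1)}$ at these points, and by continuity on all of $\Theta_\delta$.

For the converse, use the moving-window scheme with $\varepsilon=0$, zero start-up inputs, and $\mu(y)=\operatorname{sat}(-\hat A_uy/\hat B_u)$, where $\operatorname{sat}$ projects onto $[-1,1]$. Here $\mathcal C(\theta)=(-a_\theta,a_\theta)$ with $a_\theta=|B_u|/(|A_u|-1)$. Fix $\ell$ with $|\hat B_u/\hat A_u|<\ell<a_{\hat\theta}$.

If $t\ge\nu$ and $\ell\le|y(t)|<a_\theta$, Lemma 3 shows that the input saturates with the correct sign. Hence
$$a_\theta-|y(t+1)|=|A_u|\,(a_\theta-|y(t)|),$$
and $|y|$ falls below $\ell$ in finite time. From then on, (7) holds with $v=|\cdot|$ and $\gamma_0=|\hat A_u|-|\hat B_u|/\ell<1$. The cost is therefore finite exactly when $|A_u^{n-1}y(0)|<a_\theta$. □

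### E. More on Theorem 4

*1) Reduction to sequences:* If $\xi,\dots,S^{t-1}\xi$ are independent, $\varrho_t$ is continuous at $\xi$. Otherwise their span is $S$-invariant and contains $r$, so $\varrho_t(\xi)=0$. Continuity then follows because $\varrho_t$ is nonnegative and, by (5), upper semicontinuous. Thus $g^{\mathrm{or}}$ and $g^{\mathrm c}$ are continuous, positively homogeneous, and positive away from zero.

Both $\mathcal X_\delta^{\mathrm{or}}$ and $\mathcal X_\delta^{\mathrm c}$ are star-shaped, since states and inputs can be scaled down together. Consider any sequence with $\delta\to0$ along which the coordinates of $x$ converge to $(\hat y,\xi)$. It suffices to show that $x$ eventually belongs to each set if its limiting gauge is below one, and eventually does not if that gauge exceeds one. By homogeneity and compactness, this gives uniform convergence of the gauges on bounded sets. Then $\beta^\star(\delta)\to\min g^{\mathrm{or}}/g^{\mathrm c}$. The minimum is attained at $\hat y=0$ and equals $\beta_0$.

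*2) The oracle set:* Write $T_u(A)=w_A^\top$ and $d=(A-\hat A)^\top w/\delta$. The vector $d$ ranges over the closed unit ball, as the choice $A=\hat A+\delta wd^\top$ shows. For bounded $r'\in w^\perp$,
$$w_A^\top(\lambda I-\hat A)r'=(\lambda-A_u)\,w_A^\top r'+w_A^\top(A-\hat A)r'=\delta\,d^\top r'+O(\delta^2),$$
because $\lambda-A_u$ and $w_A-w$ are $O(\delta)$. Consequently, for $x(0)=x$ and $k\le n$,
$$y(0)=\hat y+d^\top r+o(1),\qquad \delta\,x(k)=S^k\xi+o(1).\tag{8}$$
Since $\mathcal X(\theta)=\{|y|<a_\theta\}$ with $a_\theta=a+o(1)$, the claim for $g^{\mathrm{or}}$ follows.

Below we also use that, for $t\le n$,
$$y(t)=\lambda^t\,(y(0)+c_t)+o(1),\qquad c_t=\sum_{k<t}\lambda^{-k-1}w^\top\hat Bu(k).\tag{9}$$

*3) Necessity:* Since $\mathcal X^{\mathrm c}_\delta\subseteq\mathcal X^{\mathrm{or}}_\delta$, we need only consider the case $|\lambda|^{t+1}\varrho_t(\xi)>a$ for some $t\le n-2$. Then $\xi,\dots,S^{t-1}\xi$ are independent.

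Run any controller on $\hat\theta$. By (8), the distance from $r$ to the span of $x(0),\dots,x(t-1)$ tends to $\varrho_t(\xi)$. Hence some unit vector $d$ orthogonal to these states satisfies $d^\top r=\varrho_t(\xi)+o(1)$.

The two systems $(\hat A\pm\delta wd^\top,\hat B)\in\Theta_\delta$ produce the same states $x(0),\dots,x(t)$ as $\hat\theta$. They therefore receive the same inputs $u(0),\dots,u(t)$. By (8) and (9), their unstable coordinates at time $t+1$ differ by $2|\lambda|^{t+1}\varrho_t(\xi)+o(1)$. The limit exceeds $2a$, so one of the two has left its region. Thus $x\notin\mathcal X^{\mathrm c}_\delta$.

*4) Sufficiency:* Let $g^{\mathrm c}<1$, and fix $a'$ with $ag^{\mathrm c}<a'<a$. Let $I_t$ be the smallest interval that contains $w_A^\top x(0)$ for all systems in $\Theta_\delta$ that fit the data up to $x(t)$. These intervals are nested, and $I_t$ is known when $u(t)$ is chosen.

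Any two such systems satisfy $(A-A')x(k)=O(\delta)$ for $k<t$. By (8), $(d-d')^\top S^k\xi=o(1)$ for $k<t$. Write $r$ as a fixed combination of these vectors plus a remainder of norm $\varrho_t(\xi)$. This gives
$$|(d-d')^\top r|\le2\varrho_t(\xi)+o(1).$$
For small $\delta$ and $t\le n-2$, the half-length of $I_t$ is therefore at most $a_{t+1}$, where $a_t=a'|\lambda|^{-t}$. Also $I_0\subseteq[-a_0,a_0]$ by (8).

Suppose that $I_t+c_t\subseteq[-a_t,a_t]$, with $t\le n-2$. Since this interval has half-length at most $a_{t+1}$, a shift of size at most $a_t-a_{t+1}$ moves it into $[-a_{t+1},a_{t+1}]$. The input $u(t)$ can produce any increment $c_{t+1}-c_t$ of size up to
$$a(|\lambda|-1)|\lambda|^{-t-1}>a_t-a_{t+1}.$$
Choose $u(t)$ to make this shift. By nesting, $I_{t+1}+c_{t+1}\subseteq[-a_{t+1},a_{t+1}]$.

The true $y(0)$ lies in every $I_t$. By induction and (9), $|y(n-1)|\le a'+o(1)$. Here $\nu=n-1$ and $\mathcal S(\theta)=\mathbb R^\nu$, so Proposition 2, with any $\alpha\in(a'/a,1)$, completes the regulation. Hence $x\in\mathcal X^{\mathrm c}_\delta$. □
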